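\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=30mm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
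\newcommand{\Eb}{\mathcal{E}_{\rm b}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\sf Hoffman's Theorem for Semidefinite Feasibility Problems:\\ A Characterization and Dimension-Free Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The constant in Hoffman's error bound for linear inequalities does not depend on the right-hand side. We determine exactly when a semidefinite feasibility problem has an error bound with this property. This happens if and only if the maximum rank of a feasible matrix is lower semicontinuous in the right-hand side, and if and only if a condition measure $\chi$ of the constraint map is finite. In that case, one radial-type H\"older error bound holds for all feasible right-hand sides, without any constraint qualification. Its exponent is no worse than Sturm's worst-case exponent for a single right-hand side, and its constants in the trace norm are $\chi$ and $17\chi^2$ in every dimension. Otherwise, the forward error can be as large as the matrix itself while the backward error is arbitrarily small. We also show that almost every constraint map admits a uniform bound with exponent $1/2$, and that exactly three elementary types of maps admit a larger exponent. As an application, we characterize the continuity of maximum-entropy inference for any number of quantum observables.
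\end{abstract}

\section{Introduction}
Let $\cS^n_+$ be the cone of positive semidefinite matrices in the space $\cS^n$ of real symmetric matrices of order $n$. Given a linear map $\cA\colon\cS^n\to\bbR^m$ and a vector $b$, the \emph{semidefinite feasibility problem} asks for a point of $\cV\cap\cS^n_+$, where $\cV=\{X\mid\cA(X)=b\}$. An \emph{error bound} estimates the distance from a matrix to $\cV\cap\cS^n_+$, the \emph{forward error}, in terms of its distances to $\cV$ and to $\cS^n_+$, which make up the \emph{backward error}.

The model for such results is Hoffman's theorem on linear inequalities~\cite{Hoffman}. It says that the forward error is at most a constant times the backward error, and that \emph{one constant serves all feasible right-hand sides}. The second statement makes the Hoffman constant a condition number of the constraint matrix, comparable to the chi measure~\cite{Zhang,PVZ}. It is also the statement needed whenever the right-hand side varies or is known only approximately.

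For semidefinite problems, both statements remain true if $\ker\cA$ contains a positive definite matrix~\cite{DH,Zhang}. This assumption excludes every problem with a bounded feasible set. Without it, Sturm~\cite{Sturm} proved a H\"older error bound on bounded sets with exponent $2^{-d}$, where $d\le n-1$ is the number of facial reduction steps~\cite{BW}; see also \cite{Lourenco,LLP,SWW,Pataki2026}. Nishijima, Li, and Louren\c{c}o~\cite{NLL} recently took up the search for a semidefinite counterpart of the Hoffman constant. They introduced \emph{radial-type} error bounds, whose moduli are explicit functions of the norm of the matrix, and asked how tight these are as $n$ grows.

These H\"older bounds concern one right-hand side at a time. The moduli in \cite{NLL} depend on a chain of faces and on the smallest positive eigenvalue of a feasible matrix. Already for the constraints $X_{ii}=b_i$ with $b>0$, they are at least $\max_ib_i/\min_ib_i$. We therefore ask: \emph{for which maps $\cA$ is there an error bound that is uniform in $b$, and what plays the role of the Hoffman constant?}

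To state the answer, let $\omega(\epsilon,\rho)$ be the supremum of the forward error over all feasible $b$ and all $X\in\cS^n_+$ with trace at most $\rho$ and backward error at most $\epsilon$. Both errors are measured in the trace norm. Let $\cW$ be the range of the adjoint of $\cA$, and let $\cP_k$ be the set of positive semidefinite matrices of rank at most $k$. Define $\chi\in[1,+\infty]$ as the least constant such that, in the spectral norm,
\begin{equation}\label{eq:chi}
\dist(Z,\cW\cap\cP_k)\le\chi\dist(Z,\cP_k)\quad\text{for all $Z\in\cW$ and $k=0,\dots,n$}.
\end{equation}
No right-hand side enters this definition. Our contributions are the following.

\begin{enumerate}[label=(\arabic*)]
\item We prove that, for every $\cA$ and all $\epsilon,\rho>0$,
\begin{equation}\label{eq:main}
\frac{\chi\epsilon\rho}{\chi\epsilon+\rho}\ \le\ \omega(\epsilon,\rho)\ \le\ \chi\epsilon+17\chi^2\epsilon^{\gamma}\rho^{1-\gamma}
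\end{equation}
with an explicit exponent $\gamma\ge2^{-(n-1)}$ (Theorem~\ref{thm:main}). The left-hand side is read as $\rho$ when $\chi=+\infty$. Thus either a uniform H\"older bound holds or no uniform bound of any kind does. We also give a dual formula that determines $\omega$ within a factor $2$ for every $\cA$ (Proposition~\ref{prop:dual}).

\item We show that $\chi$ is finite if and only if the order of the facially reduced problem is a lower semicontinuous function of $b$ (Theorem~\ref{thm:char}). This qualitative condition on minimal faces therefore implies a uniform H\"older bound.

\item We study which exponents are possible. The exponent $1/2$ is valid for almost every $\cA$ (Theorem~\ref{thm:generic}). A larger exponent is valid only if $\ker\cA$ contains a positive definite matrix, or $\cW$ is spanned by one, or $\cA$ is injective. In these cases the bound is Lipschitz and its best constant is exactly $\chi$ (Theorem~\ref{thm:lip}). For some maps with finite $\chi$, no exponent above $2^{-n/2}$ is valid (Proposition~\ref{prop:small}).

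\item We show that maximum-entropy inference for a finite family of observables is continuous if and only if the spectral gaps above the ground state open linearly (Theorem~\ref{thm:maxent}).
\end{enumerate}

Walkup and Wets~\cite{WW} showed that polyhedra are the only closed convex sets whose sections are Lipschitz under \emph{every} linear map. Here the cone is fixed and the question is decided map by map. The closest work on that question concerns numerical ranges and quantum inference. Weis and Knauf~\cite{WK} found that maximum-entropy inference can be discontinuous, and Weis~\cite{Weis2014} traced this to a failure of openness of the constraint map. For two Hermitian constraints and a trace constraint, the failure is characterized through eigenvalue curves by Leake, Lins, and Spitkovsky~\cite{LLS} and by Weis~\cite{Weis2016}. For more constraints, necessary conditions and sufficient conditions appear in \cite{Chen,RSSW}, including the observation that a jump of ground spaces causes a discontinuity. We know of no earlier characterization for general $\cA$, and of no estimate like \eqref{eq:main}.

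Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} proves \eqref{eq:main} and the characterization. Section~\ref{sec:tight} treats the exponent, and Section~\ref{sec:maxent} gives the application. Section~\ref{sec:concl} states what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\ip{X}{Y}=\tr(XY)$, and $X\succeq Y$ means $X-Y\in\cS^n_+$. The spectral, trace, and Frobenius norms are $\norm{\cdot}$, $\norm{\cdot}_1$, and $\norm{\cdot}_{\rm F}$, with distances $\dist$, $\dist_1$, and $\dist_{\rm F}$. The Euclidean norm of a vector is $|\cdot|$. The matrix $X_+$ is obtained from $X$ by replacing its negative eigenvalues with zero. By Weyl's inequality, for $k<n$,
\begin{equation}\label{eq:weyl}
\dist(Z,\cP_k)\ \text{is the largest absolute value among the $n-k$ smallest eigenvalues of $Z$}.
\end{equation}

Throughout, $n\ge2$, $\cL=\ker\cA$ is a proper subspace of $\cS^n$, $\cW=\cL^\perp$, and $\cW_+=\cW\cap\cS^n_+$. Since the spectral and trace norms are dual to each other,
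\begin{equation}\label{eq:quot}
\dist_1(D,\cL)=\max\{\ip{V}{D}\mid V\in\cW,\ \norm{V}\le1\}.
\end{equation}

\subsection{Feasible sets and their minimal faces}
We represent the right-hand side $b=\cA(Y)$ by the matrix $Y\in\cS^n$, and put
\[
\cF(Y)=(Y+\cL)\cap\cS^n_+,\qquad r(Y)=\max\{\rank X\mid X\in\cF(Y)\},
\]
with $r(Y)=+\infty$ if $\cF(Y)$ is empty. In a convex subset of $\cS^n_+$, the range of a matrix of maximum rank contains the range of every other member. Hence, for feasible $Y$, the minimal face of $\cS^n_+$ containing $\cF(Y)$ is isomorphic to $\cS^{r(Y)}_+$.

For $X,Z\succeq0$, the equation $\ip{Z}{X}=0$ is equivalent to $ZX=0$. We use the theorem of the alternative behind facial reduction~\cite{BW}: for $Y\succeq0$,
\begin{equation}\label{eq:alt}
r(Y)<n\quad\Longleftrightarrow\quad\ip{Z}{Y}=0\ \text{ for some nonzero $Z\in\cW_+$}.
\end{equation}
In particular, $\cL$ contains a positive definite matrix if and only if $\cW_+=\{0\}$. The same holds with $\cL$ and $\cW$ interchanged.

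\subsection{Uniform error bounds}
\begin{definition}[\textbf{Uniform radial modulus}]
For $\epsilon,\rho\ge0$, let
\[
\omega(\epsilon,\rho)=\sup\{\dist_1(X,\cF(Y))\mid X\succeq0,\ \tr X\le\rho,\ \dist_1(X,Y+\cL)\le\epsilon,\ \cF(Y)\neq\emptyset\}.
\]
We say that $\cL$ \emph{admits a uniform error bound} if $\omega(\epsilon,1)\to0$ as $\epsilon\downarrow0$.
\end{definition}
The function $\omega$ takes values in $[0,+\infty]$. It is nondecreasing in each variable, and $\omega(t\epsilon,t\rho)=t\omega(\epsilon,\rho)$ for $t>0$.

We call $\cF$ \emph{inner semicontinuous} if $\dist_1(X,\cF(Y_j))\to0$ whenever $Y_j\to X\succeq0$ and every $\cF(Y_j)$ is nonempty. Equivalently, $\cA\colon\cS^n_+\to\cA(\cS^n_+)$ is an open map.

When the measure $\chi$ of \eqref{eq:chi} is finite, we use it as follows. If $Z\in\cW$, $S\succeq0$, and $\norm{Z-S}\le\delta$, then there is a matrix $\widehat Z$ such that
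\begin{equation}\label{eq:round}
\widehat Z\in\cW_+,\qquad\rank\widehat Z\le\rank S,\qquad\norm{\widehat Z-Z}\le\chi\delta,\qquad\norm{\widehat Z-S}\le2\chi\delta.
\end{equation}

\section{Uniform radial-type error bounds for semidefinite feasibility problems}\label{sec:main}
The argument has three parts. In Section~\ref{sub:dual}, duality eliminates the right-hand side and turns a uniform error bound into a problem of approximation from below in $\cW_+$. In Section~\ref{sub:chi}, we solve that problem by induction on the rank. The induction replaces the chain of faces, which cannot be fixed when the right-hand side varies. In Section~\ref{sub:faces}, we relate the result to the function $r$.

\subsection{Dual description of the radial modulus}\label{sub:dual}
\begin{definition}[\textbf{Admissible pairs}]\label{def:adm}
A pair $(a,s)$ of nonnegative numbers is \emph{admissible} if, for all $\delta>0$, $Z\in\cW$, and $S\succeq0$ with $\norm{Z-S}\le\delta$, there is $Z'\in\cW$ such that
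\begin{equation}\label{eq:adm}
0\preceq Z'\preceq S+s\delta I,\qquad\norm{Z'-Z}\le a\delta.
\end{equation}
\end{definition}

The next result is in the spirit of the duality between linear regularity and Jameson's property~(G) for a fixed pair of cones~\cite{BBL}.

\begin{proposition}[\textbf{Dual formula}]\label{prop:dual}
A pair $(a,s)$ is admissible if and only if $\omega(\epsilon,\rho)\le a\epsilon+s\rho$ for all $\epsilon,\rho\ge0$. If $\epsilon,\rho>0$ and $w=\omega(\epsilon,\rho)$ is finite, then $(w/\epsilon,w/\rho)$ is admissible. Consequently, for $\epsilon,\rho>0$,
\[
\omega(\epsilon,\rho)\le\inf\{a\epsilon+s\rho\mid(a,s)\text{ is admissible}\}\le2\omega(\epsilon,\rho).
\]
\end{proposition}
\begin{proof}
We first show that, for $X,Y\succeq0$,
\begin{equation}\label{eq:distdual}
\dist_1(X,\cF(Y))=\sup\{\ip{Z}{X-Y}-\ip{S}{X}\mid Z\in\cW,\ S\succeq0,\ \norm{Z-S}\le1\}.
\end{equation}
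With $U=Z-S$, the problem on the right maximizes $\ip{U}{X}-\ip{Z}{Y}$ over $\norm{U}\le1$ and $Z\in\cW$, subject to $Z-U\succeq0$. It has the Slater point $(U,Z)=(-I/2,0)$. Its Lagrange dual function at a multiplier $X'\succeq0$ equals $\norm{X-X'}_1$ if $X'-Y\in\cL$, and $+\infty$ otherwise. Strong duality gives \eqref{eq:distdual}.

Suppose that $(a,s)$ is admissible. Every nonempty feasible set is $\cF(Y)$ for some $Y\succeq0$. For $(Z,S)$ as in \eqref{eq:distdual}, take $Z'$ from \eqref{eq:adm} with $\delta=1$. By \eqref{eq:quot},
\[
\ip{Z}{X-Y}-\ip{S}{X}=\ip{Z-Z'}{X-Y}+\ip{Z'-S}{X}-\ip{Z'}{Y}\le a\dist_1(X,Y+\cL)+s\tr X.
\]
Hence $\omega(\epsilon,\rho)\le a\epsilon+s\rho$.

Conversely, assume this bound. By scaling, it suffices to verify Definition~\ref{def:adm} for $\delta=1$. Given $Z$ and $S$, put
\[
\Phi(V;X,Y)=\ip{Z-V}{X-Y}-\ip{S+sI}{X}.
\]
By \eqref{eq:distdual} and \eqref{eq:quot}, for all $X,Y\succeq0$ the minimum of $\Phi$ over $\{V\in\cW\mid\norm{V}\le a\}$ is nonpositive. Apply the minimax theorem to this ball and the compact convex set $\{X,Y\succeq0\mid\tr X+\tr Y=1\}$. It gives one $V$ in the ball such that $\Phi(V;X,Y)\le0$ for all $X,Y\succeq0$. Let $Z'=Z-V$. Taking $X=0$ gives $Z'\succeq0$, and taking $Y=0$ gives $Z'\preceq S+sI$.

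Finally, monotonicity and homogeneity give
\[
\omega(\epsilon',\rho')\le w\max\{\epsilon'/\epsilon,\rho'/\rho\}\le(w/\epsilon)\epsilon'+(w/\rho)\rho'
\]
for all $\epsilon',\rho'\ge0$. The remaining claims follow.
\end{proof}

\subsection{Two-sided estimates in terms of $\chi$}\label{sub:chi}
The lower estimate comes from the iteration used in the proof of the open mapping theorem.

\begin{lemma}\label{lem:lower}
If $(a,s)$ is admissible and $s<1$, then $\chi\le a/(1-s)$.
\end{lemma}
\begin{proof}
Fix $k$ and $Z_0\in\cW$. Given $Z_i\in\cW$, let $\delta_i=\dist(Z_i,\cP_k)$. If $\delta_i=0$, put $Z_{i+1}=Z_i$. Otherwise, take a nearest point $S_i\in\cP_k$ and use \eqref{eq:adm} to find $Z_{i+1}\in\cW$ with
\[
0\preceq Z_{i+1}\preceq S_i+s\delta_iI,\qquad\norm{Z_{i+1}-Z_i}\le a\delta_i.
\]
The $n-k$ smallest eigenvalues of $Z_{i+1}$ lie in $[0,s\delta_i]$, so $\delta_{i+1}\le s\delta_i$. Therefore $(Z_i)$ converges to a point of the closed set $\cW\cap\cP_k$ within distance $a\delta_0/(1-s)$ of $Z_0$.
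\end{proof}

For the upper estimate, we first show that lowering the eigenvalues of a matrix turns a two-sided error into a one-sided error of second order. This is a dual form of the estimate for off-diagonal blocks used in \cite{Sturm,NLL}.

\begin{lemma}\label{lem:threshold}
If $Z\in\cS^n$, $S\succeq0$, $\norm{Z-S}\le e$, and $t>0$, then $(Z-tI)_+\preceq S+(e^2/t)I$.
\end{lemma}
\begin{proof}
Write $x\in\bbR^n$ as $x_1+x_2$, where $x_1$ is its projection onto the span of the eigenvectors of $Z$ with eigenvalues greater than $t$. Then $x_1^\top Zx_2=0$ and $|x_1+2x_2|\le2|x|$. Since $x_2^\top Sx_2\ge0$,
\[
x^\top Sx\ge x_1^\top S(x_1+2x_2)\ge x_1^\top Zx_1-2e|x_1||x|=x^\top(Z-tI)_+x+t|x_1|^2-2e|x_1||x|.
\]
The sum of the last two terms is at least $-(e^2/t)|x|^2$.
\end{proof}

The matrix $(Z-tI)_+$ usually lies outside $\cW$, so we approximate it within $\cW$. Let
\begin{equation}\label{eq:ranks}
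0=k_0<k_1<\dots<k_\ell\le n-1
\end{equation}
be the distinct ranks of the singular matrices in $\cW_+$, and put $k_{\ell+1}=n$. For $0\le j\le\ell$, call $(a,s)$ \emph{$j$-admissible} if the requirement of Definition~\ref{def:adm} holds whenever $\rank S<k_{j+1}$.

\begin{lemma}\label{lem:shrink}
Let $(a,s)$ be $j$-admissible, let $Z\in\cW_+$ have rank at most $k_{j+1}$, and let $t>0$. Then there is $Z'\in\cW$ such that
\[
0\preceq Z'\preceq(Z-tI)_++stI,\qquad\norm{Z'-Z}\le at.
\]
\end{lemma}
\begin{proof}
If $Z=0$, take $Z'=0$. Otherwise, let $\mu$ be the larger of $t$ and the smallest positive eigenvalue of $Z$. The matrix $S=(Z-\mu I)_+$ satisfies $\rank S<k_{j+1}$ and $\norm{Z-S}\le\mu$. Hence there is $Z''\in\cW$ with $0\preceq Z''\preceq S+s\mu I$ and $\norm{Z''-Z}\le a\mu$.

Put $\theta=t/\mu\in(0,1]$. Then
\[
(1-\theta)Z+\theta S=(Z-tI)_+.
\]
This is clear if $\mu=t$. If $\mu>t$, it holds because every eigenvalue of $Z$ is zero or at least $\mu$. Therefore $Z'=(1-\theta)Z+\theta Z''$ has the required properties.
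\end{proof}

\begin{lemma}\label{lem:top}
Every $\ell$-admissible pair is admissible.
\end{lemma}
\begin{proof}
Only positive definite $S$ remain to be considered. Note that $Z-\delta I\preceq S$. If $Z\succeq\delta I$, then Lemma~\ref{lem:shrink} with $j=\ell$ and $t=\delta$ gives \eqref{eq:adm}. Otherwise, the segment from $S$ to $Z-\delta I$ contains a singular matrix $S'\succeq0$. It satisfies $S'\preceq S$ and $\norm{Z-S'}\le\delta$, so we may apply $\ell$-admissibility to $Z$ and $S'$.
\end{proof}

\begin{proposition}\label{prop:induction}
Suppose that $\chi<+\infty$. Then $(\chi,0)$ is $0$-admissible. Moreover, for $j=0,\dots,\ell$ and $0<\sigma\le1/2$, the pair $(\chi\sigma^{1-2^j},\,16\chi^2\sigma)$ is $j$-admissible.
\end{proposition}
\begin{proof}
Let $Z\in\cW$ and $S\succeq0$ satisfy $\norm{Z-S}\le\delta$ and $\rank S<k_{j+1}$. Take $\widehat Z$ from \eqref{eq:round}. By \eqref{eq:ranks}, its rank is at most $k_j$. If $j=0$, then $\widehat Z=0$, and the choice $Z'=0$ proves both claims for this case.

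Let $j\ge1$, and assume the claim for $j-1$. Applied with $\sigma^2$ in place of $\sigma$, it says that $(\chi\sigma^{2-2^j},16\chi^2\sigma^2)$ is $(j-1)$-admissible. Apply Lemma~\ref{lem:shrink} to this pair and $\widehat Z$, with $t=\delta/(2\sigma)$. The resulting $Z'\in\cW$ satisfies
\[
0\preceq Z'\preceq(\widehat Z-tI)_++8\chi^2\sigma\delta I\preceq S+16\chi^2\sigma\delta I,
\]
where the last inequality is Lemma~\ref{lem:threshold} with $e=2\chi\delta$. Since $\sigma^{1-2^j}\ge2$, we also have
\[
\norm{Z'-Z}\le\tfrac12\chi\sigma^{1-2^j}\delta+\chi\delta\le\chi\sigma^{1-2^j}\delta.\qedhere
\]
\end{proof}

\begin{theorem}[\textbf{Dimension-free estimates of the uniform modulus}]\label{thm:main}
Let $\ell\le n-1$ be the number of distinct ranks of nonzero singular matrices in $\cW_+$, and let $\gamma=2^{-\ell}$. Let $\epsilon,\rho>0$. If $\chi<+\infty$, then
\[
\frac{\chi\epsilon\rho}{\chi\epsilon+\rho}\le\omega(\epsilon,\rho)\le\chi\epsilon+17\chi^2\epsilon^\gamma\rho^{1-\gamma},
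\]
and $\omega(\epsilon,\rho)\le\chi\epsilon$ when $\ell=0$. If $\chi=+\infty$, then $\omega(\epsilon,\rho)\ge\rho$.
\end{theorem}
\begin{proof}
Let $w=\omega(\epsilon,\rho)$. If $w\ge\rho$, both lower estimates hold. If $w<\rho$, then Proposition~\ref{prop:dual} and Lemma~\ref{lem:lower} give $\chi\le(w/\epsilon)/(1-w/\rho)$. Hence $\chi$ is finite, and rearranging gives the lower estimate.

Now let $\chi$ be finite and put $\sigma=(\epsilon/\rho)^\gamma$, so that $\sigma\rho=\epsilon^\gamma\rho^{1-\gamma}$. If $\sigma\le1/2$, then Propositions~\ref{prop:dual} and~\ref{prop:induction} and Lemma~\ref{lem:top} give
\[
w\le\chi\sigma^{1-2^\ell}\epsilon+16\chi^2\sigma\rho=(\chi+16\chi^2)\sigma\rho\le17\chi^2\sigma\rho.
\]
If $\sigma>1/2$, we use the pair $(\chi,2\chi)$, which is admissible by \eqref{eq:round}. It gives $w\le\chi\epsilon+2\chi\rho\le\chi\epsilon+4\chi\sigma\rho$. When $\ell=0$, the pair $(\chi,0)$ is admissible by Proposition~\ref{prop:induction} and Lemma~\ref{lem:top}.
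\end{proof}

For comparison with \cite{NLL}, we restate the upper estimate for arbitrary symmetric matrices in the Frobenius norm. Put $\Eb(X)=\max\{\dist_{\rm F}(X,\cV),\dist_{\rm F}(X,\cS^n_+)\}$.

\begin{corollary}[\textbf{Radial-type error bound for all right-hand sides}]
Suppose that $\chi<+\infty$. For every translate $\cV$ of $\cL$ that meets $\cS^n_+$ and every $X\in\cS^n$,
\[
\dist_{\rm F}(X,\cV\cap\cS^n_+)\le(1+2\sqrt n\,\chi)\,\Eb(X)+34\sqrt n\,\chi^2\norm{X}_{\rm F}^{1-\gamma}\Eb(X)^\gamma.
\]
\end{corollary}
\begin{proof}
We have $\norm{X-X_+}_{\rm F}\le\Eb(X)$, $\dist_1(X_+,\cV)\le2\sqrt n\,\Eb(X)$, and $\tr X_+\le\sqrt n\norm{X}_{\rm F}$. Apply the upper estimate of Theorem~\ref{thm:main} to $X_+$. By monotonicity, that estimate also holds when $\epsilon$ or $\rho$ is zero.
\end{proof}

\subsection{Characterization by minimal faces}\label{sub:faces}
We now show that any failure of inner semicontinuity is detected by the maximum rank, possibly at a different right-hand side.

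\begin{proposition}\label{prop:rank}
If $r$ is lower semicontinuous on $\cS^n$, then $\cF$ is inner semicontinuous.
\end{proposition}
\begin{proof}
We assume here that $\cL\cap\cS^n_+=\{0\}$. Appendix~\ref{app} reduces the general case to this one. By \eqref{eq:alt}, $\cW$ contains a positive definite matrix, so the sets $\cF(Y)$ are uniformly bounded for bounded $Y$.

Let $Y_j\to Y$ with $\cF(Y_j)\ne\emptyset$, and suppose that $\cF(Y_j)$ converges in the Hausdorff metric to a compact convex set $\cG$. Clearly $\cG\subseteq\cF(Y)$. By the Blaschke selection theorem, it suffices to prove that $\cG=\cF(Y)$ for every such sequence.

\medskip\noindent\emph{Step 1: the maximum rank in $\cG$ equals $r(Y)$.}
Let $k$ be the maximum rank in $\cG$, so $k\le r(Y)$, and fix $\eta>0$. Let $X_j$ minimize $\norm{(\eta I-X)_+}_{\rm F}^2$ over $X\in\cF(Y_j)$. This function is the squared distance to $\eta I+\cS^n_+$. Its gradient at $X_j$ is $-2Q_j$, where $Q_j=(\eta I-X_j)_+$. Hence
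\begin{equation}\label{eq:opt}
\ip{Q_j}{X-X_j}\le0\quad\text{for all $X\in\cF(Y_j)$}.
\end{equation}
Split the spectral decomposition of $X_j$ as $B_j+N_j$, where $B_j$ carries the eigenvalues that are at least $\eta$. Then $0\preceq N_j\preceq\eta I$, and the range of $B_j$ is $\ker Q_j$.

If $X\in\cF(B_j)$, then $X+N_j\in\cF(Y_j)$, and \eqref{eq:opt} gives $\ip{Q_j}{X}\le\ip{Q_j}{B_j}=0$. So the range of $X$ lies in that of $B_j$. It follows that
\[
r(Y_j-N_j)=r(B_j)=\rank B_j.
\]
For large $j$ we have $\dist(X_j,\cG)<\eta$, and hence $\rank B_j\le k$. We also have $\norm{Y_j-N_j-Y}\le2\eta$ for large $j$. Since $\eta$ is arbitrary, lower semicontinuity gives $r(Y)\le k$.

\medskip\noindent\emph{Step 2: $\cG=\cF(Y)$.}
Let $U$ be the range of the matrices of maximum rank in $\cF(Y)$. Let $\Pi$ be the orthogonal projector onto $U$, and let $\cS_U=\Pi\cS^n\Pi$. The subspaces $\cL_U=\cL\cap\cS_U$ and $\cW_U=\Pi\cW\Pi$ are orthogonal complements in $\cS_U$.

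Suppose that $\cG\ne\cF(Y)$. By Step~1, $\cG$ contains a matrix with range $U$. Join it by a segment to a point of $\cF(Y)\setminus\cG$, and let $\bar X$ be the last point of the segment in $\cG$. Then $\bar X$ has range $U$ and is a boundary point of $\cG$ in the affine space $\bar X+\cL_U$. Hence there is a nonzero $C_0\in\cL_U$ such that
\begin{equation}\label{eq:support}
\ip{C}{X-\bar X}\le0\quad\text{for all $X\in\cG$ and $C\in C_0+\cW_U$}.
\end{equation}
The set $C_0+\cW_U$ does not contain zero. It meets $\cS^n_+$, because $\cW_U$ contains a matrix that is positive definite on $U$. Let $C$ be a positive semidefinite element of it with least trace. Put $U'=U\cap\ker C$, a proper subspace of $U$, and choose $X'$ with range $U'$ such that $0\preceq X'\preceq\bar X$.

We claim that $r(X')\ge\dim U$. Otherwise, \eqref{eq:alt} applied in $\cS_U$ gives a nonzero positive semidefinite $Z\in\cW_U$ with $ZX'=0$. The range of $Z$ then lies in the range of $C$. So $C-\theta Z\succeq0$ for small $\theta>0$, contrary to the choice of $C$.

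Take $\bar X_j\in\cF(Y_j)$ with $\bar X_j\to\bar X$. Write $X'=\bar X^{1/2}T\bar X^{1/2}$ with $0\preceq T\preceq I$, and put $X_j'=\bar X_j^{1/2}T\bar X_j^{1/2}$. Then $X'_j\to X'$ and $0\preceq X_j'\preceq\bar X_j$, so
\[
\cF(X_j')+(\bar X_j-X_j')\subseteq\cF(Y_j).
\]
Along a subsequence, $\cF(X_j')$ converges to a set $\cG'$ with $\cG'+(\bar X-X')\subseteq\cG$. Every $X\in\cG'$ therefore lies in $\cS_U$, and \eqref{eq:support} gives $\ip{C}{X}\le\ip{C}{X'}=0$. Thus the range of $X$ lies in $U'$. The maximum rank in $\cG'$ is then at most $\dim U'<r(X')$. This contradicts Step~1 for the sequence $X'_j\to X'$.
\end{proof}

\begin{theorem}[\textbf{Characterization of uniform error bounds}]\label{thm:char}
The following statements are equivalent.
\begin{enumerate}[label=(\roman*),font=\upshape]
\item $\cL$ admits a uniform error bound.
\item $\cF$ is inner semicontinuous.
\item $\omega(\epsilon,1)<1$ for some $\epsilon>0$.
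\item $\chi<+\infty$.
\item The maximum rank $r$ is lower semicontinuous on $\cS^n$.
\end{enumerate}
In particular, each of them implies the H\"older bound of Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
The implication (i)$\Rightarrow$(ii) follows from the definitions and the homogeneity of $\omega$.

If (iii) fails, there are $X_j\succeq0$ and feasible $Y_j$ with $\tr X_j\le1$, $\norm{X_j-Y_j}_1\to0$, and $\dist_1(X_j,\cF(Y_j))\ge1/2$. Then (ii) fails at a limit point of $(X_j)$. Hence (ii)$\Rightarrow$(iii). Theorem~\ref{thm:main} gives (iii)$\Rightarrow$(iv)$\Rightarrow$(i), and Proposition~\ref{prop:rank} gives (v)$\Rightarrow$(ii).

Finally, assume (i)--(iv), and let $Y_j\to Y$ with $r(Y_j)\le k\le n$. Since $\omega$ is finite and nondecreasing, $\dist_1(0,\cF(Y_j))$ is bounded, so $\cF(Y)\ne\emptyset$. By (ii), every $X\in\cF(Y)$ is a limit of points of $\cF(Y_j+X-Y)=\cF(Y_j)$. Hence $r(Y)\le k$, which proves (v).
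\end{proof}

\begin{example}[\textbf{Subspaces closed under squaring}]\label{ex:jordan}
Suppose that $Z^2\in\cW$ for every $Z\in\cW$. This covers prescribed diagonals, prescribed diagonal blocks, and a prescribed partial trace. By polarization, $\cW$ contains all positive powers of its elements, so it contains $(Z-tI)_+$ for $Z\in\cW$ and $t\ge0$. Taking $t=\dist(Z,\cP_k)$ shows that $\chi=1$. Taking $t=\delta/s$ in Lemma~\ref{lem:threshold} shows that $(1/s,s)$ is admissible for $0<s\le1$. Therefore
\[
\omega(\epsilon,\rho)\le\epsilon+2\sqrt{\epsilon\rho}.
\]
For partial traces, a bound of this form is a familiar consequence of Uhlmann's theorem~\cite{Uhlmann}.
\end{example}

\begin{example}[\textbf{Matrix completion}]
Prescribe the diagonal and the entries on the edges of a graph. Then \emph{a uniform error bound holds if and only if the graph is a disjoint union of cliques}. Sufficiency follows from Example~\ref{ex:jordan}.

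Any other graph has edges $ij$ and $ik$ such that $jk$ is not an edge. Put $v=e_i+\theta(e_j+e_k)$ with $\theta>0$. The matrix $Z=vv^\top-\theta^2(e_je_k^\top+e_ke_j^\top)$ lies in $\cW$, and $\dist(Z,\cP_1)\le\theta^2$. If $ww^\top\in\cW$, then $w_jw_k=0$, so its $(i,j)$ or $(i,k)$ entry vanishes. Thus $\dist(Z,\cW\cap\cP_1)\ge\theta$, and $\chi=+\infty$.

For chordal graphs, every feasible right-hand side needs at most one facial reduction step~\cite{DPW}. So the exponent $1/2$ can be valid for each right-hand side separately while no uniform bound exists.
\end{example}

\section{Tightness of the exponent}\label{sec:tight}
We consider in turn the generic exponent, the best exponent, and exponentially small exponents.

\subsection{The exponent $1/2$}
Define $\Delta\in[0,1]$ by
\[
\Delta=\min\bigl\{\max\{\dist(S,\cW),\dist_1(M,\cL)\}\ \big|\ S\succeq0,\ M\in\cS^n,\ \norm{S}=\norm{M}_1=1,\ SM=0\bigr\}.
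\]
Thus $\Delta=0$ if and only if $SM=0$ for some nonzero $S\in\cW_+$ and nonzero $M\in\cL$. Positivity of $\Delta$ is a transversality condition of the kind studied in \cite{AHO}.

\begin{theorem}[\textbf{Uniform error bound for generic constraints}]\label{thm:generic}
In each dimension, almost every subspace $\cL$ has $\Delta>0$. If $\Delta>0$ and $H=\Delta^{-3}$, then
\[
\omega(\epsilon,\rho)\le66H\epsilon+23\sqrt{H\epsilon\rho}\quad\text{for all $\epsilon,\rho>0$}.
\]
\end{theorem}
\begin{proof}
Let $N=\dim\cS^n$ and $p=\dim\cL$. If $p=0$, then $\Delta=1$, so let $1\le p\le N-1$. The matrices $S$ of rank $k$ form a manifold of dimension $N-\binom{n-k+1}{2}$. For each of them, the solutions of $SM=0$ form a space of dimension $\binom{n-k+1}{2}$. So the normalized pairs $(S,M)$ form a semialgebraic set of dimension $N-2$. For each pair, the $p$-dimensional subspaces with $M\in\cL\subseteq\{S\}^\perp$ form a Grassmannian of dimension $(p-1)(N-1-p)$. The subspaces with $\Delta=0$ therefore form a semialgebraic set of dimension at most $p(N-p)-1$, which has measure zero.

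Let $\Delta>0$ and $0<s\le2$. We show that $(132H/s,s)$ is admissible. Take $Z,S,\delta$ as in Definition~\ref{def:adm}. If $S=0$, then $Z'=0$ works. Otherwise, scale so that $\norm{S}=1$, and put $\tau=64H\delta/s$. If $\tau>1/2$, then $Z'=0$ works again, since $\norm{Z}\le2\tau+\delta\le132H\delta/s$. So assume $\tau\le1/2$, which implies $\delta<\Delta/2$.

Let $\Pi$ be the spectral projector of $S$ for the eigenvalues that are at most $\Delta/2$. The matrix $S(I-\Pi)\succeq0$ has norm $1$ and distance less than $\Delta$ from $\cW$. By the definition of $\Delta$,
\[
\dist_1(M,\cL)\ge\Delta\norm{M}_1\quad\text{for all $M\in\Pi\cS^n\Pi$}.
\]
Put $h=s\delta/2$ and $B=(1-\tau)(S-Z)+hI$, so that $\norm{B}\le2\delta$. On the direct sum $\Pi\cS^n\Pi\oplus\cL$, consider the linear functional that equals $\ip{B}{\cdot}$ on the first summand and zero on the second. Its norm with respect to $\norm{\cdot}_1$ is at most $2\delta/\Delta$. The Hahn--Banach theorem gives $V\in\cW$ with $\norm{V}\le2\delta/\Delta$ and $\Pi V\Pi=\Pi B\Pi$. Let $E=V-B$ and
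\[
Z'=(1-\tau)Z+V=(1-\tau)S+hI+E.
\]
Then $\Pi E\Pi=0$ and $\norm{E}\le e$, where $e=4\delta/\Delta$. For $x\in\bbR^n$ and $x_1=(I-\Pi)x$,
\[
|x^\top Ex|\le2e|x_1||x|\le h|x|^2+\frac{e^2}{h}|x_1|^2\le h|x|^2+\frac{2e^2}{h\Delta}\,x^\top Sx=h|x|^2+\tau x^\top Sx.
\]
Hence $0\preceq(1-2\tau)S\preceq Z'\preceq S+s\delta I$. Moreover, $\norm{Z'-Z}\le2\tau+2\delta/\Delta\le132H\delta/s$. This proves admissibility. The bound follows from Proposition~\ref{prop:dual} with $s=\min\{2,\sqrt{132H\epsilon/\rho}\}$.
\end{proof}

\subsection{The exponent $1$}
The exponent in Theorem~\ref{thm:generic} is optimal except in three situations. They are also the only situations in which Hoffman's theorem holds in its original Lipschitz form.

\begin{theorem}[\textbf{Classification of uniform Lipschitz error bounds}]\label{thm:lip}
Suppose that one of the following holds:
\begin{enumerate}[label=(\alph*),font=\upshape]
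\item $\cL$ contains a positive definite matrix;
\item $\cW$ is spanned by one positive definite matrix;
\item $\cL=\{0\}$.
\end{enumerate}
Then $\chi$ is finite and is the least constant $c$ such that $\omega(\epsilon,\rho)\le c\epsilon$ for all $\epsilon,\rho>0$. For every other subspace $\cL$,
\[
\liminf_{\epsilon\downarrow0}\ \omega(\epsilon,1)/\sqrt\epsilon>0.
\]
\end{theorem}
\begin{proof}
In cases (a) and (b), $\cW_+$ contains no nonzero singular matrix, so $\ell=0$ and $\Delta>0$. Theorems~\ref{thm:generic}, \ref{thm:char}, and~\ref{thm:main} give $\chi<+\infty$ and $\omega(\epsilon,\rho)\le\chi\epsilon$. In case (c), $\chi=1$ and $\omega(\epsilon,\rho)\le\epsilon$. Letting $\rho\to\infty$ in the lower estimate of Theorem~\ref{thm:main} shows that no smaller constant works.

Now suppose that the limit inferior is zero. Then $\chi<+\infty$ by Theorem~\ref{thm:char}. By Proposition~\ref{prop:dual}, there are admissible pairs $(a_i,s_i)$ with $s_i\to0$ and $a_is_i\to0$. If $\cW_+=\{0\}$, then (a) holds. Otherwise, let $k$ be the least rank of a nonzero matrix in $\cW_+$. If $k=n$, then (b) holds, since a line through a positive definite matrix in an independent direction meets the boundary of $\cS^n_+$ at a nonzero point. Assume that $k<n$. We prove (c).

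\medskip\noindent\emph{Step 1: every $k$-dimensional subspace of $\bbR^n$ is the range of a matrix in $\cW_+$.}
Let $\cR$ be the set of $k$-dimensional ranges of matrices in $\cW_+$. The trace-one matrices in $\cW\cap\cP_k$ form a compact set and all have rank $k$. So $\cR$ is a nonempty closed subset of the Grassmannian.

Take $Z\in\cW_+$ of rank $k$, and choose an orthonormal basis in which $Z=\Diag(\Lambda,0)$ with $\Lambda$ positive definite. For $B\in\bbR^{k\times(n-k)}$ with $\norm{B}\le1/2$, the matrix
\[
S_\delta=\begin{pmatrix}\Lambda&\delta B\\ \delta B^\top&\delta^2B^\top\Lambda^{-1}B\end{pmatrix}\succeq0
\]
is within $\delta$ of $Z$ for small $\delta>0$. Let $Z'_\delta$ satisfy \eqref{eq:adm} for $(a_i,s_i)$, and let $V\in\cW$ be a limit point of $(Z'_\delta-Z)/\delta$ as $\delta\downarrow0$. Then
\[
\norm{V}\le a_i,\qquad V_{22}\succeq0,\qquad
\begin{pmatrix}s_iI-V_{11}&B-V_{12}\\(B-V_{12})^\top&s_iI-V_{22}\end{pmatrix}\succeq0.
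\]
It follows that $\norm{V_{22}}\le s_i$ and $\norm{B-V_{12}}^2\le s_i(a_i+s_i)$. Both bounds tend to zero. The set $\{(V_{12},V_{22})\mid V\in\cW\}$ is a subspace and hence closed. So it contains $(B,0)$, and by scaling it does so for every $B$.

Choose $V\in\cW$ with $(V_{12},V_{22})=(B,0)$. A Schur complement shows that $\dist(Z+\delta V,\cP_k)=O(\delta^2)$. Since $\chi$ is finite, $\cW\cap\cP_k$ contains a matrix $Z+\delta V+O(\delta^2)$. Its range is the graph of a linear map $\delta B^\top\Lambda^{-1}+O(\delta^2)$.

As $Z$ and $B$ are arbitrary, every smooth curve in the Grassmannian that starts in $\cR$ is within $O(\delta^2)$ of $\cR$ at time $\delta$. If $\cR$ were not the whole Grassmannian, a shortest unit-speed geodesic from $\cR$ to a point outside it would be at distance exactly $\delta$ from $\cR$ at time $\delta$. This contradiction proves the claim.

\medskip\noindent\emph{Step 2: $k=1$.}
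Fix a subspace $U$ of dimension $k+1$. Let $\cG$ be the compact convex set of trace-one matrices in $\cW_+$ with range in $U$. By Step~1 and convexity, $\cG$ contains a matrix with range $U$. Its relative boundary therefore consists exactly of its matrices of rank $k$.

Send each such matrix to its range. This map into the hyperplanes of $U$ is continuous, and it is onto by Step~1. It is also injective: the line through two distinct trace-one matrices with the same range would contain a nonzero element of $\cW_+$ of smaller rank. Hence the real projective space of dimension $k$ is homeomorphic to the relative boundary of $\cG$, which is a sphere. For $k\ge2$, this projective space has a fundamental group of order two, and no sphere does. So $k=1$.

By Step~1, $\cW$ now contains every matrix $vv^\top$. Thus $\cW=\cS^n$, which is (c).
\end{proof}

\subsection{Exponentially small exponents}
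Finiteness of $\chi$ does not rule out long chains of square roots as in \cite[Example~2]{Sturm}. The semicontinuity argument below is the usual one for convex quadratic inequalities~\cite{Bank}.

\begin{proposition}\label{prop:small}
For $n=2p$, there is a subspace $\cL$ with $\chi<+\infty$ and $\omega(\epsilon,p)\ge\epsilon^{2^{-p}}$ for all $0<\epsilon\le1$.
\end{proposition}
\begin{proof}
Let $X^{(1)},\dots,X^{(p)}$ be the $2\times2$ diagonal blocks of $X$. Let $\cA(X)$ consist of the numbers
\[
\tr X^{(i)}\quad(1\le i\le p),\qquad X^{(1)}_{22},\qquad X^{(i+1)}_{22}-X^{(i)}_{12}\quad(1\le i<p).
\]
Replacing a feasible matrix by its block diagonal part preserves feasibility and does not lower the rank.

Let $Y_j\to Y$ with $r(Y_j)\le k\le n$, and choose block diagonal $X_j\in\cF(Y_j)$. Their traces are bounded, so we may assume that $X_j\to X_\infty\in\cF(Y)$. Let $X\in\cF(Y)$ be block diagonal of maximum rank. If $X^{(i)}$ is singular, then $X_\infty^{(i)}=X^{(i)}$. Indeed, the two blocks have equal traces, and their ranges lie in a common line. All other blocks of $X$ are positive definite. Hence $X_j+X-X_\infty$ lies in $\cF(Y_j)$ for large $j$, and it converges to $X$. So $r(Y)\le k$, and Theorem~\ref{thm:char} gives $\chi<+\infty$.

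Now prescribe the value $1$ for the traces and $0$ for the other constraints. By induction on $i$, every feasible matrix has $X^{(i)}=\Diag(1,0)$ for all $i$. Put $d_i=\frac12\epsilon^{2^{1-i}}$, and let $X$ be block diagonal with
\[
X^{(i)}=\begin{pmatrix}1-d_i&d_{i+1}\\d_{i+1}&d_i\end{pmatrix}.
\]
Since $d_{i+1}^2=d_i/2\le d_i(1-d_i)$, we have $X\succeq0$, and $\tr X=p$. Adding $\Diag(d_1,-d_1)$ to the first block restores the linear constraints, so the backward error is at most $\epsilon$. The forward error is at least $2d_{p+1}=\epsilon^{2^{-p}}$.
\end{proof}

\section{Continuity of maximum-entropy inference}\label{sec:maxent}
The proofs of Theorems~\ref{thm:main} and~\ref{thm:char} hold without change in the real vector space of complex Hermitian matrices, with conjugate transposes in place of transposes. We use that version here.

Let $A_1,\dots,A_m$ be Hermitian matrices of order $n$, and put
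\[
\mathcal D(b)=\{X\succeq0\mid\tr X=1,\ \ip{A_i}{X}=b_i\ (i=1,\dots,m)\},\qquad K=\{b\mid\mathcal D(b)\ne\emptyset\}.
\]
For $b\in K$, the \emph{maximum-entropy inference} $X^{\rm ME}(b)$ is the unique maximizer of $-\tr(X\log X)$ over $\mathcal D(b)$. For $y\in\bbR^m$, let $\mu_1(y)\le\dots\le\mu_n(y)$ be the eigenvalues of $A(y)=\sum_iy_iA_i$. Let $\Gamma_j=\{y\mid\mu_j(y)=\mu_1(y)\}$ be the set where the smallest eigenvalue has multiplicity at least $j$.

\begin{theorem}[\textbf{Spectral criterion for continuity}]\label{thm:maxent}
The following statements are equivalent.
\begin{enumerate}[label=(\roman*),font=\upshape]
\item $X^{\rm ME}$ is continuous on $K$.
\item There is $c>0$ such that $\min_{y'\in\Gamma_j}|y-y'|\le c\,(\mu_j(y)-\mu_1(y))$ for all $y\in\bbR^m$ and $j=1,\dots,n$.
\item $\mathcal D$ is H\"older continuous on $K$ in the Hausdorff metric, with exponent $2^{-(n-1)}$.
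\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cW$ be the real span of $I,A_1,\dots,A_m$. The constants implicit below depend only on these matrices.

We first show that (ii) is equivalent to $\chi<+\infty$. Suppose that $\chi$ is finite, and put $Z=A(y)-\mu_1(y)I$. By \eqref{eq:weyl}, some $Z'\in\cW\cap\cP_{n-j}$ lies within $\chi(\mu_j(y)-\mu_1(y))$ of $Z$. Write $Z'-Z=A(v)+tI$ with $|v|=O(\norm{Z'-Z})$. Then $y+v\in\Gamma_j$, which proves (ii).

Conversely, assume (ii). Let $Z=A(y)+tI$ and $\delta=\dist(Z,\cP_{n-j})$. If $j=0$, then $Z+\delta I\in\cW\cap\cP_n$. If $j\ge1$, then \eqref{eq:weyl} gives $|\mu_1(y)+t|\le\delta$ and $\mu_j(y)-\mu_1(y)\le2\delta$. Choose $y'\in\Gamma_j$ with $|y'-y|\le2c\delta$. The matrix $A(y')-\mu_1(y')I$ lies in $\cW\cap\cP_{n-j}$, and its distance from $Z$ is at most $2\norm{A(y'-y)}+\delta=O(\delta)$. So $\chi$ is finite.

If $b,b'\in K$, every point of $\mathcal D(b)$ has backward error $O(|b-b'|)$ for the problem defining $\mathcal D(b')$. Since $K$ is bounded, Theorem~\ref{thm:main} gives (ii)$\Rightarrow$(iii). The entropy is continuous and strictly concave, so Berge's maximum theorem gives (iii)$\Rightarrow$(i).

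Assume (i). Since $-x\log x$ has infinite slope at zero, $X^{\rm ME}(b)$ has maximum rank in $\mathcal D(b)$. For feasible $Y$ with $\tr Y>0$, we thus have $r(Y)=\rank X^{\rm ME}(b)$, where $b_i=\ip{A_i}{Y}/\tr Y$. For feasible $Y$ with $\tr Y=0$, we have $r(Y)=0$. The feasible $Y$ form a closed set because $I\in\cW$. Hence $r$ is lower semicontinuous. Theorem~\ref{thm:char} gives $\chi<+\infty$, and (ii) follows.
\end{proof}

For $m=2$, the eigenvalues of $A(\cos\theta,\sin\theta)$ follow analytic curves. Condition (ii) then says that two curves meeting at the lowest level either cross with different slopes or coincide. This is the criterion that follows from \cite{LLS,Weis2016}. Analytic eigenvalue curves need not exist when $m\ge3$, and the proof above does not use them.

\section{Conclusions and remarks}\label{sec:concl}
A semidefinite constraint map has an error bound that is uniform in the right-hand side exactly when the maximum feasible rank is lower semicontinuous. The measure $\chi$ then takes the place of the Hoffman constant. It bounds the best radial modulus from both sides with no dimension factor, and it equals the best Lipschitz constant whenever there is one.

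Three questions remain open. First, for even $n$, the largest exponent that is valid for all maps with finite $\chi$ lies between $2^{-(n-1)}$ and $2^{-n/2}$, and we have not determined it. For a particular map, $2^{-\ell}$ can be far from optimal, as Example~\ref{ex:jordan} shows. Second, the formula in Proposition~\ref{prop:dual} is tight for the worst right-hand side. It does not give the best constant for one prescribed right-hand side, a problem raised in \cite{NLL}. Third, we give no algorithm for $\chi$. Computing Hoffman constants is already difficult for linear systems~\cite{PVZ}, so estimates for structured classes seem the more realistic goal.

\appendix
\section{The unbounded case of Proposition~\ref{prop:rank}}\label{app}
The reduction uses the structure of closed linear images of $\cS^n_+$ described by Pataki~\cite{Pataki2007}. We prove the part that we need.

Suppose that $r$ is lower semicontinuous. Then $\cL+\cS^n_+=\{Y\mid r(Y)\le n\}$ is closed. Let $P\in\cL\cap\cS^n_+$ have maximum rank $q\ge1$. If $q=n$ and $Y_j\to X\succeq0$, then $Y_j+t_jP\in\cF(Y_j)$ for suitable $t_j\to0$, and we are done. Otherwise, choose an orthonormal basis in which $P=\Diag(\Lambda,0)$ with $\Lambda$ positive definite of order $q$. Let $\cB$ be the space of symmetric matrices supported in the upper left block. By maximality, $\cL\cap\cS^n_+\subseteq\cB$.

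Let $D\in\cS^n$ have $D_{22}=0$. For every $\eta>0$, the matrices $\pm D+\eta I+tP$ are positive semidefinite for large $t$. By closedness, there are $X_1\in\cF(D)$ and $X_2\in\cF(-D)$. Their sum lies in $\cL\cap\cS^n_+$, so $X_1\in\cB$. Thus $D\in\cL+\cB$.

Let $\bar\cL=\{M_{22}\mid M\in\cL\}\subseteq\cS^{n-q}$, and define $\bar\cF$ and $\bar r$ from $\bar\cL$. Suppose that $Y\in\cS^n$ and that $X'\succeq0$ satisfies $X'_{22}\in\bar\cF(Y_{22})$. By the previous paragraph, $Y-X'\in\cL+\cB$. So there is $B\in\cB$ with $Y-X'-B\in\cL$ and $\norm{B}\le c\norm{Y-X'}$, where $c$ depends only on $\cL$. Consequently,
\begin{equation}\label{eq:lift}
X'+B+tP\in\cF(Y)\quad\text{for all }t\ge\norm{B}\,\norm{\Lambda^{-1}}.
\end{equation}

Apply \eqref{eq:lift} with $X'=\Diag(0,\bar X)$, where $\bar X\in\bar\cF(Y_{22})$, and with large $t$. The case $Y=0$ gives $\bar\cL\cap\cS^{n-q}_+=\{0\}$. Since $\rank X\le q+\rank X_{22}$ for every $X\succeq0$, the general case gives $r(Y)=q+\bar r(Y_{22})$. Hence $\bar r$ is lower semicontinuous, and $\bar\cF$ is inner semicontinuous by the case already proved.

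Finally, let $Y_j\to X\succeq0$ with $\cF(Y_j)\ne\emptyset$. There are $\bar X_j\in\bar\cF((Y_j)_{22})$ with $\bar X_j\to X_{22}$. Using a generalized Schur complement, write
\[
X=\Diag(R,0)+TX_{22}T^\top,\qquad R\succeq0,\qquad T=\begin{pmatrix}G\\ I\end{pmatrix}.
\]
The matrices $X_j'=\Diag(R,0)+T\bar X_jT^\top$ are positive semidefinite, have lower right block $\bar X_j$, and converge to $X$. In particular, $Y_j-X_j'\to0$. Applying \eqref{eq:lift} to $Y_j$ and $X'_j$ with the least allowed $t$ gives points of $\cF(Y_j)$ that converge to $X$.\qed

\end{document}
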